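# Optimal Rates for Nested Composition Optimization with a Smooth Objective and Rough Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known convergence rates for nonconvex multi-level stochastic compositional optimization come from the smoothness of the component functions. When each sample is evaluated at one point, the best of them bounds the squared gradient norm by $\mathcal O(n^{-1/2})$ after $n$ samples. We show that smoothness of the overall objective can be exploited even when the components do not share it. Let the gradient of the objective be Hölder smooth of order $s\ge1$. If the outer components have Lipschitz Jacobians, we obtain the dimension-free rate $\mathcal O(n^{-2s/(3s+1)})$ for any number of levels. If all components may be non-smooth, we obtain $\mathcal O(n^{-2s/(3s+2)})$ with a constant polynomial in the dimension. Both rates approach $n^{-2/3}$ as $s$ grows. For every intermediate Hölder exponent of the Jacobians, we determine the optimal dimension-free rate and the optimal exponent under polynomial dependence on the dimension. The matching lower bounds show exactly when composition is harder than one-level optimization.

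## 1 Introduction

Nested expectations appear in risk-averse optimization, policy evaluation and sequential planning. Yang, Wang and Fang [20] initiated the study of stochastic gradient methods for the *$T$-level problem*

$$\min_{x\in\mathbb R^d}\;F(x)=f^{(1)}\circ f^{(2)}\circ\cdots\circ f^{(T)}(x),\tag{1.1}$$

where each $f^{(j)}:\mathbb R^{d_j}\to\mathbb R^{d_{j-1}}$ is an unknown expected-value function, $d_T=d$ and $d_0=1$. We call $f^{(1)},\dots,f^{(T-1)}$ the outer components. The problem is accessed through a Sample Oracle ($\mathcal{SO}$):

- A call specifies one point $y^{(j)}\in\mathbb R^{d_j}$ for each level.
- The $\mathcal{SO}$ draws a fresh sample and returns a noisy value $\widehat f^{(j)}(y^{(j)})$ and a noisy Jacobian $\widehat J^{(j)}(y^{(j)})$ for each level.

The answers within one call may be dependent. A sample is never evaluated again.

The main rate theorem of [20, Theorem 3.2] assumes that $F$ and the outer components have Lipschitz gradients. It bounds the mean squared gradient norm after $n$ iterations by $\mathcal O(n^{-4/(8+T)})$, and by $\mathcal O(n^{-4/(7+T)})$ if $f^{(T)}$ is also smooth. That paper asks whether fast convergence is possible with non-smooth components, and what the lower bounds are.

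Later work removed $T$ from the exponent. For smooth components, the rate $\mathcal O(n^{-1/2})$ was obtained in [9] for two levels and in [3, 6, 14] for general $T$. Of these, [6] assumes smooth samples, and the recent paper [14] questions a step in [3]. This rate is optimal if gradients are only known to be Lipschitz [2]. Variance reduction gives $\mathcal O(n^{-2/3})$ [13, 21], but needs mean-square smooth samples that can be evaluated at two points. For non-smooth components, [18] proves asymptotic convergence and [15] finds Goldstein stationary points of two-level problems. For $T=1$, higher-order smoothness improves the rate. A Lipschitz Hessian gives $n^{-4/7}$ [7], and a Lipschitz $s$-th derivative gives $n^{-2s/(3s+1)}$ up to logarithms [11]. Higher-order smoothness of individual components has also been used in conditional and bilevel problems [12, 16].

We separate the two smoothness hypotheses of [20]. Let $s\ge1$ be the Hölder order of $\nabla F$. Let $\nu\in[0,1]$ be the Hölder exponent of the outer Jacobians, where $\nu=0$ means that they may be discontinuous. Define

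$$\alpha_{\rm free}=3+\max\Big\{\frac1s,\ \frac{2(1-\nu)}{\nu}\Big\},\qquad \alpha_{\rm poly}=3+\max\Big\{\frac1s,\ \frac{2(1-\nu)}{s}\Big\}.\tag{1.2}$$

For every $T\ge2$, we prove that the optimal dimension-free rate is $n^{-2/\alpha_{\rm free}}$ when $\nu>0$. If the constant may grow polynomially with $d$, the optimal exponent is $2/\alpha_{\rm poly}$. Table 1 lists the cases.

| Outer Jacobians | Order of $\nabla F$ | Constant | Bound on $\mathbb E\Vert\nabla F\Vert^2$ |
|---|---|---|---|
| Lipschitz | $1$ | dimension-free | $n^{-4/(8+T)}$ [20] |
| Lipschitz, $f^{(T)}$ smooth | $1$ | dimension-free | $n^{-4/(7+T)}$ [20], $n^{-1/2}$ [3, 14] |
| $\nu\ge\frac{2s}{2s+1}$, including Lipschitz | $s$ | dimension-free | $n^{-2s/(3s+1)}$ [\*] |
| $0<\nu<\frac{2s}{2s+1}$ | $s$ | dimension-free | $n^{-2\nu/(2+\nu)}$ [\*] |
| $\nu\ge\frac12$ | $s$ | polynomial in $d$ | $n^{-2s/(3s+1)}$ [\*] |
| $0\le\nu<\frac12$, including non-smooth | $s$ | polynomial in $d$ | $n^{-2s/(3s+2-2\nu)}$ [\*] |

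*Table 1: Rates when each sample is evaluated once. Entries marked [\*] are proved here, with lower bounds of the same exponent.*

With Lipschitz outer Jacobians, any extra smoothness of $F$ alone gives a rate faster than $n^{-1/2}$. To our knowledge, this is the first such rate for (1.1) under this oracle. With non-smooth components and $s=1$ the rate is $n^{-2/5}$, whose exponent already exceeds $4/(8+T)$ for $T\ge3$. For $s>2$, even non-smooth components allow a rate faster than $n^{-1/2}$. At $s=\nu=1$ we recover the known optimal rate.

**Paper Organization.** Section 2 builds the basic estimators. Section 3 presents the accelerated algorithm and its rates. Section 4 gives the lower bounds, and Section 5 an application. Detailed proofs are in the appendices.

**Notation and Definitions.** Norms are Euclidean for vectors and operator norms for matrices and multilinear forms. We write $D^q$ for the $q$-th derivative and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The *value functions* are $y_*^{(T)}(x)=x$ and $y_*^{(j-1)}(x)=f^{(j)}(y_*^{(j)}(x))$, so that $y_*^{(0)}=F$. In the upper bounds, $C$ denotes constants that depend only on $T,s,\nu$ and the constant $M$ below.

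## 2 Basic Estimators Based on Transport of the Value Functions

Fix $M\ge2$ and $\Delta\ge1$.

**Assumption 2.1.** For each level $j$ there is a Borel matrix-valued map $J^{(j)}$ such that, for all $y,\bar y$:

(i) $\mathbb E\widehat f^{(j)}(y)=f^{(j)}(y)$ and $\mathbb E\|\widehat f^{(j)}(y)-f^{(j)}(y)\|^2\le M^2$.

(ii) $\mathbb E\widehat J^{(j)}(y)=J^{(j)}(y)$ and $\mathbb E\|\widehat J^{(j)}(y)\|^2\le M^2$.

(iii) $f^{(j)}(\bar y)-f^{(j)}(y)=\int_0^1J^{(j)}(y+a(\bar y-y))(\bar y-y)\,da$.

Condition (iii) specifies what we mean by a Jacobian of a non-smooth map. It holds for $C^1$ maps, and for maps with convex coordinates under any Borel choice of subgradients. It is not stated in [20] for a non-smooth $f^{(T)}$. By (ii) and (iii), every component is $M$-Lipschitz.

**Assumption 2.2** (order $s\ge1$). Let $k=\lceil s\rceil-1$. The function $F$ is $C^{k+1}$, satisfies $F(0)-\inf F\le\Delta$, and
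$$\|D^{k+1}F(x)-D^{k+1}F(\bar x)\|\le M\|x-\bar x\|^{s-k}\quad\text{for all }x,\bar x.$$

**Assumption 2.3** (exponent $\nu\in[0,1]$). If $\nu=0$, nothing is assumed. If $\nu>0$, then $\|J^{(j)}(y)-J^{(j)}(\bar y)\|\le M\|y-\bar y\|^\nu$ for $j<T$, and
$$\nabla F(x)^\top=J^{(1)}(y_*^{(1)}(x))\cdots J^{(T)}(x)\quad\text{for all }x.$$

The last identity is automatic when $J^{(T)}$ is continuous. For $\nu>0$, each outer component is $C^1$ with Jacobian $J^{(j)}$. No regularity of the individual samples is assumed.

### 2.1 Tracking the Value Functions

A *state based at $x$* is a tuple $Y=(y^{(1)},\dots,y^{(T)})$ with $y^{(T)}=x$. Its *residual* is
$$r(Y)=\big(y^{(j-1)}-f^{(j)}(y^{(j)})\big)_{j=2}^T .$$
We use two operations. Every sample in them comes from a separate call.

**Restart$(x,m)$.** Set $y^{(T)}=x$. For $j=T,\dots,2$, let $y^{(j-1)}$ be the mean of $m$ samples $\widehat f^{(j)}(y^{(j)})$.

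**Transport$(Y,z,m)$.** Set $w_T=z-y^{(T)}$. For $j=T,\dots,1$, draw independent uniform $U_{j,i}\in[0,1]$ and set
$$w_{j-1}=\frac1m\sum_{i=1}^m\widehat J^{(j)}\big(y^{(j)}+U_{j,i}w_j\big)\,w_j.\tag{2.1}$$
Return the state $Y^+=(y^{(j)}+w_j)_{j=1}^T$, which is based at $z$, and the scalar $w_0$, which estimates $F(z)-F(y^{(T)})$.

Linearized tracking of inner values appears in [3, 18], and periodic restarts in [21]. Sampling a derivative at a random point of a segment is a device used in [8]. Here it makes each step of (2.1) unbiased without any smoothness.

Let $0<\delta\le\varepsilon\le1/2$. Along an adaptively chosen path with $\|x_t-x_{t-1}\|\le\varepsilon$, define
$$Y_t=\begin{cases}\mathrm{Restart}(x_t,\lceil\delta^{-2}\rceil)&\text{if }\lceil1/\varepsilon\rceil\text{ divides }t,\\ \text{the state from }\mathrm{Transport}(Y_{t-1},x_t,\lceil\varepsilon\delta^{-2}\rceil)&\text{otherwise.}\end{cases}\tag{2.2}$$

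**Lemma 2.1.** Under Assumption 2.1, $\mathbb E\|r(Y_t)\|^2\le C\delta^2$ for all $t$. Computing $Y_0,\dots,Y_N$ takes at most $C(1+N\varepsilon)\delta^{-2}$ calls.

### 2.2 Two Gradient Estimators

Put $h=\varepsilon^{1/s}$. We estimate $\nabla F(z)$ from a state $Y$ based within distance $kh$ of $z$. Each estimator has a batch size $m$, a tracking accuracy $\delta$ and a dimension factor $\gamma$.

**Chain-rule estimator** (for $\nu>0$, with $\delta=\varepsilon^{1/\nu}$ and $\gamma=1$). Obtain $Y^+$ from Transport$(Y,z,m)$. Average $m$ products $(\widehat J^{(1)}\cdots\widehat J^{(T)})^\top$ sampled at $Y^+$, with all factors independent.

**Increment estimator** (for $\nu\ge0$, with $\delta=\varepsilon h^{1-\nu}$ and $\gamma=d$). Fix $a_0,\dots,a_{k+1}$ such that $\sum_la_lP(l)=P'(0)$ for all polynomials $P$ of degree at most $k+1$. The $i$-th coordinate of the estimate is $h^{-1}\sum_la_lw_0^{i,l}$. Here $w_0^{i,l}$ is the scalar returned by Transport$(Y,z+lh\mathbf e_i,m)$, and $\mathbf e_i$ is the $i$-th coordinate vector.

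For either estimator, let $Q_{m,R}(Y,z)$ be the mean of $R$ conditionally independent copies. It costs at most $C\gamma mR$ calls. Put $\theta=(\varepsilon h/\delta)^2$.

**Lemma 2.2.** Let Assumptions 2.1–2.3 hold. Let $(Y,z)$ be random, with $\mathbb E\|r(Y)\|^2\le C\delta^2$ and $\|z-y^{(T)}\|\le kh$. Then both estimators satisfy
$$\mathbb E\|Q_{m,R}\|^2\le C\gamma,\qquad \mathbb E\|Q_{m,R}-\nabla F(z)\|^2\le C\gamma\Big(\frac1{mR}+\frac\theta m+\varepsilon^2\Big).\tag{2.3}$$

## 3 Accelerated Multi-Level Algorithm

### 3.1 Extrapolation with a Randomized Bias Correction

To use the smoothness of $F$, we update a momentum vector from gradients at extrapolated points. This idea comes from the one-level methods of Cutkosky and Mehta [7] and He [11], and is related to the extrapolation of inner values in [19, 20].

The new difficulty is that the extrapolated points jump by a distance of order $h$ in each iteration, while the iterate moves by only $\varepsilon$. Accurate states at all of these points can be too expensive. We therefore use a randomized telescoping sum, as in multilevel Monte Carlo [4, 10]. Our batch sizes grow by a factor of about $1/h$. The sum then has a bounded number of terms, and no logarithm is lost.

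Let $\Lambda=\lceil1/h\rceil$ and $m_l=\Lambda^l$. Let $L\ge0$ be the least integer with $m_L\ge h^2/\delta^2$. Draw independent coins $\xi_l\sim\mathrm{Bernoulli}(p_l)$ with $p_l=\min\{1,(1+\theta\Lambda)/m_l\}$, and set
$$G(Y,z)=Q_{1,1}+\sum_{l=1}^L\frac{\xi_l}{p_l}\big(Q_{m_l,1}-Q_{m_{l-1},\Lambda}\big).\tag{3.1}$$
A term is computed only if its coin equals one.

Let $\beta=\varepsilon/h\in(0,1]$, and let $\ell_0,\dots,\ell_k$ be the Lagrange basis polynomials for the nodes $0,\dots,k$. Put $c_i=\ell_i(0)+(\ell_i(\beta)-\ell_i(0))/\beta$. Then $|c_i|\le C$, and
$$(1-\beta)P(0)+\beta\sum_{i=0}^kc_iP(i)=P(\beta)\quad\text{whenever }\deg P\le k.\tag{3.2}$$

> **Algorithm 1** (Extrapolated compositional gradient method)
>
> **Input:** $\varepsilon\in(0,1/2]$, $s$, $\nu$, $\Delta$ and one of the two estimators. Put $N=\lceil\Delta\varepsilon^{-2}\rceil$.
>
> Set $x_0=0$ and compute $Y_0$ by (2.2). Let $v_0$ be the mean of $\lceil\varepsilon^{-2}\rceil$ copies of $G(Y_0,x_0)$.
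>
> **For** $t=0,\dots,N-1$:
> 1. Set $u_t=-v_t/\|v_t\|$ (any unit vector if $v_t=0$) and $x_{t+1}=x_t+\varepsilon u_t$.
> 2. For $i=0,\dots,k$, let $G_{t,i}$ be the mean of $\lceil\beta\varepsilon^{-2}\rceil$ fresh copies of $G(Y_t,x_t+ihu_t)$.
> 3. Set $v_{t+1}=(1-\beta)v_t+\beta\sum_ic_iG_{t,i}$, and compute $Y_{t+1}$ by (2.2).
>
> **Output:** $\widehat x=x_t$, where $t$ is uniform on $\{t<N:\|v_t\|\le2\bar v\}$ and $\bar v=\frac1N\sum_{t<N}\|v_t\|$.

The number of calls depends only on the coins. To make the budget deterministic, we draw all coins in advance and redraw them until this number is at most twice its mean.

### 3.2 Convergence Rate Results

**Theorem 3.1** (Convergence rate). Let Assumptions 2.1–2.3 hold. Algorithm 1 makes at most $C\gamma\Delta\varepsilon^{-\alpha}$ calls and achieves $\mathbb E\|\nabla F(\widehat x)\|^2\le C\gamma\varepsilon^2$. Here $\alpha=\alpha_{\rm free}$ for the chain-rule estimator and $\alpha=\alpha_{\rm poly}$ for the increment estimator. Consequently, $n$ calls suffice for each of the following bounds.

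(a) For $0<\nu\le1$,
$$\mathbb E\|\nabla F(\widehat x)\|^2\le C\Big[(\Delta/n)^{\frac{2s}{3s+1}}+(\Delta/n)^{\frac{2\nu}{2+\nu}}\Big].$$

(b) For $0\le\nu\le1$,
$$\mathbb E\|\nabla F(\widehat x)\|^2\le Cd^{5/3}\Big[(\Delta/n)^{\frac{2s}{3s+1}}+(\Delta/n)^{\frac{2s}{3s+2-2\nu}}\Big].$$

*Proof Outline.* We first analyze the algorithm with independent coins, without redrawing. The corrected estimator has small bias and bounded second moment.

**Lemma 3.1.** Under the hypotheses of Lemma 2.2,
$$\mathbb E\|G\|^2\le C\gamma,\qquad\mathbb E\big\|\mathbb E[G\mid Y,z]-\nabla F(z)\big\|^2\le C\gamma\varepsilon^2.$$
The expected cost of $G$ is at most $C\gamma(1+h\varepsilon^2/\delta^2)$.

Next, identity (3.2) cancels the Taylor polynomial of $\nabla F$ in the momentum error.

**Lemma 3.2.** For all $t$, $\mathbb E\|v_t-\nabla F(x_t)\|^2\le C\gamma\varepsilon^2$.

A descent argument then gives the accuracy. The total cost is $C\gamma\Delta(\varepsilon^{-3}h^{-1}+\varepsilon^{-1}\delta^{-2})$, and substituting $h$ and $\delta$ gives (1.2). Appendix B contains the details. □

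Neither bound depends on the intermediate dimensions $d_1,\dots,d_{T-1}$.

## 4 Sample Complexity Lower Bounds

The algorithms in this section may be adaptive and randomized, and may query arbitrary points.

**Theorem 4.1** (Lower bounds). Fix $T\ge2$, $s\ge1$ and $\nu\in[0,1]$. There are $c=c(s,\nu)>0$ and $\varepsilon_0=\varepsilon_0(s,\nu,\Delta)>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let an algorithm make at most $n$ calls, where one of these conditions holds:

- (I) $n\le c\Delta\varepsilon^{-3-1/s}$.
- (II) $n\le c\Delta\varepsilon^{-3-2(1-\nu)/s}$.
- (III) $\nu>0$ and $n\le c\Delta\varepsilon^{-1-2/\nu}$.

Then $\mathbb E\|\nabla F(\widehat x)\|^2\ge2\varepsilon^2$ on some problem satisfying Assumptions 2.1–2.3. In cases (I) and (II), all dimensions of this problem are $\mathcal O(\log^2(\Delta/\varepsilon))$.

Cases (I) and (III) show that Theorem 3.1(a) is optimal up to a constant factor. Letting $\nu\to0$ in (III) shows that non-smooth components admit no dimension-free polynomial rate. Cases (I) and (II) exclude every bound $Cd^{a}n^{-b}$ with $b>2/\alpha_{\rm poly}$, whatever $a$ is. Hence the exponent in Theorem 3.1(b) is optimal too.

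*Proof Outline.* We build an objective whose gradient stays large until $K-1$ hidden directions have been found in order. The next direction is shown only on an event of probability $p$, so order $K/p$ calls are needed. This scheme is due to Carmon et al. [5] and Arjevani et al. [2], and in high dimension case (I) is essentially a rescaling of [2]. See also [1] for higher-order smoothness and [17] for low-dimensional bounds with exact oracles.

We arrange the directions in a binary tree, whose nodes of equal height share one block of variables. This keeps the dimension small.

For (II) and (III), the innermost component outputs the next direction shrunk to length $\delta$. This permits $p\asymp\delta^2$ with bounded variance. A rough outer component amplifies the signal, in such a way that the composition is exactly the smooth hard objective. Pan and Yang [16] use a related attenuation for bilevel problems. The admissible amplification gives $\delta\asymp\varepsilon^{1+(1-\nu)/s}$ in low dimension and $\delta\asymp\varepsilon^{1/\nu}$ in high dimension. These are the two tracking accuracies of Section 2.2. Appendix C contains the details. □

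## 5 An Example of Application

Consider the mean–semideviation risk of a loss $Z(x)=g(x)\xi^2$. Here $\xi$ is standard normal, and $g:\mathbb R^d\to[1,2]$ is unknown, with bounded derivatives of every order. For $\lambda>0$, the objective $\mathbb EZ+\lambda\mathbb E(Z-\mathbb EZ)_+$ has the form (1.1) with
$$f^{(2)}(x)=(x,\mathbb EZ(x)),\qquad f^{(1)}(x,z)=z+\lambda\mathbb E(Z(x)-z)_+.$$

The samples of $f^{(1)}$ have kinks. Its gradient is Hölder with exponent $1/2$ and no better, because $\partial_zf^{(1)}=1-\lambda\mathbb P(g(x)\xi^2>z)$ has a square-root singularity at $z=0$. The global smoothness hypotheses of [3, 6, 13, 14, 20, 21] therefore fail.

However, $F=(1+\lambda\mathbb E(\xi^2-1)_+)\,g$ satisfies Assumption 2.2 for every $s$. Theorem 3.1(b) gives the rate $\mathcal O(n^{-b})$ for every $b<2/3$.

## 6 Conclusion

We have determined how the smoothness of the objective and that of the components jointly set the rate of nonconvex multi-level optimization. Composition preserves the one-level exponent exactly when $\nu\ge2s/(2s+1)$ for dimension-free bounds. When polynomial dependence on $d$ is allowed, the threshold is $\nu\ge1/2$.

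Several questions remain. We have not optimized the power of $d$, or the constants, which may be exponential in $T$. The algorithm needs to know $s$ and $\nu$. Finally, the lower bounds use noise with bounded second moments, and we have not proved them under the fourth-moment condition of [20].

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[3] K. Balasubramanian, S. Ghadimi, A. Nguyen. Stochastic multi-level composition optimization algorithms with level-independent convergence rates. *SIAM J. Optim.*, 2022.

[4] J. Blanchet, D. Goldfarb, G. Iyengar, F. Li, C. Zhou. Unbiased simulation for optimizing stochastic function compositions. arXiv:1711.07564.

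[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[6] T. Chen, Y. Sun, W. Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. *IEEE Trans. Signal Process.*, 2021.

[7] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[8] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[9] S. Ghadimi, A. Ruszczyński, M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM J. Optim.*, 2020.

[10] M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.

[11] C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488.

[12] L. He, S. Kasiviswanathan. Debiasing conditional stochastic optimization. arXiv:2304.10613.

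[13] W. Jiang, B. Wang, Y. Wang, L. Zhang, T. Yang. Optimal algorithms for stochastic multi-level compositional optimization. ICML, 2022.

[14] W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang, Z. Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572.

[15] Z. Liu, L. Luo, B. K. H. Low. Gradient-free methods for nonconvex nonsmooth stochastic compositional optimization. NeurIPS, 2024.

[16] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[17] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[18] A. Ruszczyński. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. *SIAM J. Control Optim.*, 2021.

[19] M. Wang, E. X. Fang, H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Math. Program.*, 2017.

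[20] S. Yang, M. Wang, E. X. Fang. Multi-level stochastic gradient methods for nested composition optimization. arXiv:1801.03600.

[21] J. Zhang, L. Xiao. Multilevel composite stochastic optimization via nested variance reduction. *SIAM J. Optim.*, 2021.

## Appendix A. Proofs for Section 2

Let $Y$ be a state based at $x$. Since the components are Lipschitz, downward induction on $j$ gives
$$\|y^{(j)}-y_*^{(j)}(x)\|\le C\|r(Y)\|.\tag{A.1}$$

In Transport$(Y,z,m)$, condition on everything computed up to $w_j$. Assumption 2.1(ii)–(iii) shows that $w_{j-1}$ has
$$\text{mean }f^{(j)}(y^{(j)}+w_j)-f^{(j)}(y^{(j)}),\qquad\text{variance}\le \frac{M^2\|w_j\|^2}m,\qquad\text{second moment}\le M^2\|w_j\|^2.\tag{A.2}$$
Thus, for fixed $(Y,z)$, we have $\mathbb E\|w_j\|^2\le C\|z-x\|^2$ for all $j$. The $j$-th entry of $r(Y^+)-r(Y)$ is exactly $w_{j-1}$ minus its conditional mean. Therefore
$$\mathbb E\big[\|r(Y^+)\|^2\mid Y,z\big]\le\|r(Y)\|^2+C\|z-x\|^2/m.\tag{A.3}$$

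### A.1 Proof of Lemma 2.1

After a restart, $\mathbb E\|r(Y_t)\|^2\le TM^2\delta^2$. By (A.3), each transport adds at most $C\varepsilon\delta^2$. There are at most $1/\varepsilon$ transports between restarts, which proves the first claim.

There are at most $1+N\varepsilon$ restarts, each costing $C\delta^{-2}$. There are at most $N$ transports, each costing $C\varepsilon\delta^{-2}$. □

### A.2 Proof of Lemma 2.2

**Chain-rule estimator.** Given $Y^+$, each sampled product has second moment at most $M^{2T}$. Its mean $g(Y^+)$ is the corresponding product of the $J^{(j)}$. This proves the first bound in (2.3).

Replace the outer factors one at a time, and use Assumption 2.3 and (A.1). The factor $J^{(T)}(z)$ does not change, and we obtain $\|g(Y^+)-\nabla F(z)\|\le C\|r(Y^+)\|^\nu$. By (A.3), Jensen's inequality and $\delta^\nu=\varepsilon$,
$$\mathbb E\|g(Y^+)-\nabla F(z)\|^2\le C\varepsilon^2\Big(1+\frac{h^2}{m\delta^2}\Big)^\nu\le C\Big(\varepsilon^2+\frac\theta m\Big).$$
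The same bound holds for the mean over the $R$ transported states. Given those states, the $mR$ products are independent, so they add variance at most $C/(mR)$.

**Increment estimator.** Fix $Y$ based at $x$, and a target $\bar z$ with $\|\bar z-x\|\le Ch$. Define the true increments $w_j^*=y_*^{(j)}(\bar z)-y_*^{(j)}(x)$, and the noiseless increments
$$w_T^\circ=\bar z-x,\qquad w^\circ_{j-1}=f^{(j)}(y^{(j)}+w_j^\circ)-f^{(j)}(y^{(j)}).$$
We claim that, for $0\le j\le T-1$,
$$\|w_j^\circ-w_j^*\|\le Ch^\nu\|r(Y)\|,\qquad\mathbb E\|w_j-w_j^\circ\|^2\le\frac{Ch^2}m,\qquad\|\mathbb Ew_j-w_j^\circ\|\le C\Big(\frac{h^2}m\Big)^{\frac{1+\nu}2}.\tag{A.4}$$
For $j=T-1$ this follows from (A.2), since $\mathbb Ew_{T-1}=w_{T-1}^\circ=w_{T-1}^*$. Suppose it holds for some $j\ge1$, and write $f=f^{(j)}$.

The map $y\mapsto f(y+w_j^*)-f(y)$ is $Ch^\nu$-Lipschitz. For $\nu>0$ this follows from Assumption 2.3 and $\|w_j^*\|\le Ch$, and for $\nu=0$ from Lipschitz continuity. Hence
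$$\|w_{j-1}^\circ-w_{j-1}^*\|\le M\|w_j^\circ-w_j^*\|+Ch^\nu\|y^{(j)}-y_*^{(j)}(x)\|.$$
Together with (A.1), this gives the first bound for $j-1$.

By (A.2), $\mathbb E\|w_{j-1}-w_{j-1}^\circ\|^2\le M^2\mathbb E\|w_j-w_j^\circ\|^2+Ch^2/m$, which gives the second.

If $\nu=0$, the third bound follows from the second. If $\nu>0$, Taylor expansion of $f$ at $y^{(j)}+w_j^\circ$ gives
$$\|\mathbb Ew_{j-1}-w_{j-1}^\circ\|\le M\|\mathbb Ew_j-w_j^\circ\|+M\,\mathbb E\|w_j-w_j^\circ\|^{1+\nu}.$$
Jensen's inequality then completes the induction.

Now $w_0^*=F(\bar z)-F(x)$. Average over $Y$ as well. By (A.4), the mean of $R$ copies of $w_0/h$ estimates $w_0^*/h$ with mean squared error at most
$$C\Big(\frac1{mR}+\frac{h^{2\nu}}m+h^{2\nu-2}\delta^2\Big)=C\Big(\frac1{mR}+\frac\theta m+\varepsilon^2\Big).$$
Since $\sum_la_l=0$, Taylor's theorem and Assumption 2.2 give
$$\Big|h^{-1}\sum_la_l\big(F(z+lh\mathbf e_i)-F(x)\big)-\partial_iF(z)\Big|\le Ch^s=C\varepsilon.$$
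Summing over the $d$ coordinates proves the second bound in (2.3). The first follows from $\mathbb Ew_0^2\le Ch^2$. □

## Appendix B. Proof of Theorem 3.1

### B.1 Proof of Lemma 3.1

Since $\delta$ is a fixed power of $h$, we have $L\le C$. The conditional means in (3.1) telescope, so $\mathbb E[G\mid Y,z]=\mathbb E[Q_{m_L,R}\mid Y,z]$ for every $R$. Apply Jensen's inequality to (2.3), note that $\theta/m_L\le\varepsilon^2$, and let $R\to\infty$. This proves the bias bound.

For $1\le l\le L$, minimality of $L$ gives $\varepsilon^2\le\theta/m_{l-1}=\theta\Lambda/m_l$. The two bounds in (2.3) therefore yield
$$\mathbb E\|Q_{m_l,1}-Q_{m_{l-1},\Lambda}\|^2\le C\gamma\min\Big\{1,\frac{1+\theta\Lambda}{m_l}\Big\}=C\gamma p_l.$$
So each of the $L+1$ terms in (3.1) has second moment at most $C\gamma$.

Finally, $\Lambda\le2/h$, so the expected cost is at most
$$C\gamma\Big(1+\sum_lp_lm_l\Big)\le C\gamma(1+\theta\Lambda)\le C\gamma(1+h\varepsilon^2/\delta^2).\qquad\square$$

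### B.2 Proof of Lemma 3.2

Let $e_t=v_t-\nabla F(x_t)$ and $\varphi_t(a)=\nabla F(x_t+ahu_t)$, so that $\nabla F(x_{t+1})=\varphi_t(\beta)$. Let $\mathbb F_t$ be the history up to and including $v_t$ and $Y_t$. Then $e_{t+1}=(1-\beta)e_t+\rho_t+\beta b_t+\beta\eta_t$, where
$$\rho_t=(1-\beta)\varphi_t(0)+\beta\sum_ic_i\varphi_t(i)-\varphi_t(\beta),$$
$$b_t=\sum_ic_i\big(\mathbb E[G_{t,i}\mid\mathbb F_t]-\varphi_t(i)\big),\qquad\eta_t=\sum_ic_i\big(G_{t,i}-\mathbb E[G_{t,i}\mid\mathbb F_t]\big).$$

For $a\ge0$, the function $\varphi_t$ differs from its degree-$k$ Taylor polynomial at $0$ by at most $M(ah)^s=Ma^s\varepsilon$. By (3.2) and $\beta^s\le\beta$, we get $\|\rho_t\|\le C\beta\varepsilon$.

Lemmas 2.1 and 3.1 bound $\|e_0\|_{L^2}$ and $\|b_t\|_{L^2}$ by $C\sqrt\gamma\,\varepsilon$, and give $\mathbb E\|\eta_t\|^2\le C\gamma\varepsilon^2/\beta$. The $\eta_t$ are martingale differences, hence orthogonal in $L^2$. Unrolling the recursion gives
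$$\|e_t\|_{L^2}\le C\sqrt\gamma\,\varepsilon\Big[1+\sum_{i\ge0}\beta(1-\beta)^i+\Big(\sum_{i\ge0}\beta(1-\beta)^{2i}\Big)^{1/2}\Big]\le C\sqrt\gamma\,\varepsilon.\qquad\square$$

### B.3 Proof of Theorem 3.1

We have $\|\nabla F\|\le M^T$. For a unit vector $u$, the degree-$k$ Taylor polynomial of $a\mapsto\nabla F(x+au)$ is therefore bounded by $M^T+M$ on $[0,1]$. Its coefficients are then bounded by $C$. Hence $\|\nabla F(x+au)-\nabla F(x)\|\le Ca$ for $a\in[0,1]$, and
$$F(x_{t+1})\le F(x_t)-\varepsilon\|v_t\|+\varepsilon\|e_t\|+C\varepsilon^2.$$
Summing over $t$ gives $\bar v\le C\varepsilon+\frac1N\sum_{t<N}\|e_t\|$ on every sample path.

The output is drawn from at least $N/2$ indices. So Lemma 3.2 gives
$$\mathbb E\|\nabla F(\widehat x)\|^2\le8\,\mathbb E\bar v^2+\frac4N\sum_{t<N}\mathbb E\|e_t\|^2\le C\gamma\varepsilon^2.$$

The algorithm uses at most $C\Delta\varepsilon^{-3}h^{-1}$ copies of $G$. By Lemmas 2.1 and 3.1, its expected cost is at most
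$$C\gamma\Delta\big(\varepsilon^{-3}h^{-1}+\varepsilon^{-1}\delta^{-2}\big)\le C\gamma\Delta\varepsilon^{-\alpha}.$$
By Markov's inequality, redrawing the coins conditions on an event of probability at least $1/2$. This at most doubles the expected error, and makes the cost bound deterministic.

For (a) and (b), take $\varepsilon=(C\gamma\Delta/n)^{1/\alpha}$ and use $1+2/\alpha\le5/3$. If this $\varepsilon$ exceeds $1/2$, the point $\widehat x=0$ already satisfies the bound. □

## Appendix C. Proof of Theorem 4.1

The notation of this appendix is independent of Sections 2 and 3. The constants $C_q$ depend only on $q$, and $C$ depends only on $s$.

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. In any dimension, put $\zeta(w)=1-\chi(\|w\|-3)$.

### C.1 One Hidden Direction

Let $u\in\mathbb R^m$ be a unit vector, let $r\ge16$, and write $t=\langle u,w\rangle$. Define
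$$b(t)=2\int_0^t\chi(2a-1)\big(1-\chi(a/r-12)\big)\,da,\qquad V_0(w)=-\int_0^{\|w\|}\chi(a-2)\,da,$$
$$B(w)=b(t)\,\chi\Big(\frac{4t}{\|w\|}-2\Big),\qquad V=V_0+B,\qquad A(w)=\kappa\,\zeta(w)\,t,$$
with $B(0)=0$. The absolute constant $\kappa\in(0,1/4]$ is chosen so that $\|\nabla A\|\le1/4$. Note that $|A|\le1$.

The function $b$ vanishes for $t\le1/2$, has slope $2$ on $[1,12r]$, and is constant for $t\ge13r$. It satisfies $0\le b\le\min\{2t_+,26r\}$. The closed support of $B$ lies in
$$\{w:\ t\ge1/2,\ t\ge\|w\|/2\}.\tag{C.1}$$

**Lemma C.1.**

(a) For $q\ge1$, the $q$-th derivatives of $V_0$, $B$ and $A$ are bounded by $C_q$. Where $V\ge r$, we have $t\ge r/2$ and $\|D^qV\|\le C_qr^{1-q}$.

(b) Where $V\le6r$, we have $\|\nabla(V+A)\|\ge\kappa/3$. If also $\|w\|\ge3$, then $\|\nabla V\|\ge1/2$.

*Proof.* (a) The angular factor of $B$ has $q$-th derivative at most $C_q\|w\|^{-q}$, and the norm function has $q$-th derivative at most $C_q\|w\|^{1-q}$. The first claim follows from Leibniz's rule, the bound $b\le2\|w\|$ and (C.1).

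If $V\ge r$, then $b(t)\ge r$, so $\|w\|\ge t\ge r/2\ge8$. In this region $V_0$ equals a constant minus $\|w\|$, and $|b^{(q)}|\le C_qr^{1-q}$ for all $q\ge0$. Leibniz's rule gives the second claim.

(b) Write $w=tu+v$ with $v\perp u$, and put $\psi=\chi(\|w\|-2)=\|\nabla V_0(w)\|$. There are three cases.

- *$t\le0$.* Here $\nabla V=\nabla V_0$, so $\|\nabla V\|=\psi$ and $\partial_uV\ge0$.
- *$0<t\le\frac34\|w\|$.* Here $\|v\|\ge\|w\|/2$. The function $B$ is nondecreasing in $t$ and nonincreasing in $\|v\|$. So $\partial_uV\ge-\psi$, and the derivative of $V$ along $v/\|v\|$ is at most $-\psi/2$.
- *$t>\frac34\|w\|$.* Here $B=b(t)$ locally. If $t\le12r$, then $\partial_uV\ge b'(t)-\psi\ge\psi$, because $\psi>0$ forces $t>1$. The range $12r<t<13r$ is excluded, since there $V\ge24r-2-52r/3>6r$. If $t\ge13r$, then $\|\nabla V\|=1$.

Thus $\|\nabla V\|\ge\psi/2$ in every case. For $\|w\|\ge3$ we have $\psi=1$, and so $\|\nabla(V+A)\|\ge1/4$.

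For $\|w\|<3$ we have $\nabla A=\kappa u$. The first and third cases give $\partial_u(V+A)\ge\kappa$. The second gives $\|\nabla(V+A)\|\ge\max\{\psi/2,\kappa-\psi\}\ge\kappa/3$. □

### C.2 A Tree of Hidden Directions

Let $K=2^H$, $\varrho\ge16$ and $r_l=\varrho\,2^{2l/3}$. Write $x=(x_1,\dots,x_H)$ with blocks $x_l\in\mathbb R^m$.

Consider the binary tree of dyadic subintervals of $(0,K]$, with leaves $(i-1,i]$. An interval of length $2^l$ has height $l$. The internal nodes have distinct midpoints $i\in\{1,\dots,K-1\}$. We call the node with midpoint $i$ "node $i$", and denote its height by $l(i)$. The path from the root to the leaf $(i-1,i]$ turns left at node $i$ if $i<K$, and turns right at node $i-1$ if $i>1$.

Give node $i$ a unit vector $u_i$. Let $B_i,V_i,A_i$ be the functions of Section C.1 with $u=u_i$ and $r=r_{l(i)}$, evaluated at the block $x_{l(i)}$. With this $r$, define left and right weights, and enlarged versions of them:
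$$\lambda_i=1-\chi(V_i/r-1),\quad\rho_i=\chi(V_i/r-5),\qquad\widetilde\lambda_i=1-\chi(V_i/r-2),\quad\widetilde\rho_i=\chi(V_i/r-4).$$

Let $\pi_I$ be the product of the weights along the path from the root to $I$. Let $\widetilde\pi_I$ be the product of the enlarged weights. For the leaf $(i-1,i]$, write $\pi_i$ and $\widetilde\pi_i$.

We have $\widetilde\pi_I=1$ wherever $\pi_I\ne0$. At each height, the functions $\widetilde\pi_I$ have pairwise disjoint closed supports, because $\widetilde\lambda_i$ and $\widetilde\rho_i$ do.

Put $S_0=2$ and $S_l=2S_{l-1}+26r_l$. Then $S_l\asymp\varrho2^l$ for $l\ge1$. For the leaves, set $P_{(i-1,i]}=1+A_i$, with $A_K=0$. For an interval $I$ with midpoint $i$, height $l\ge1$ and halves $I^-,I^+$, set
$$P_I=\lambda_iP_{I^-}+(1-\lambda_i)S_{l-1}+\rho_iP_{I^+}+B_i.$$
By induction, $0\le P_I\le S_l$. Finally, define
$$\Phi(x)=-\sum_{l=1}^HV_0(x_l)-P_{(0,K]}(x),\qquad\Phi_0=\Phi+\sum_{i<K}\pi_iA_i.$$

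**Lemma C.2.**

(a) $\Phi(0)-\inf\Phi\le S_H$.

(b) If $I$ has height $l$, the $q$-th derivatives of $\pi_I$ and $\widetilde\pi_I$ are at most $C_qr_l^{-q}$. Both $\Phi$ and $\Phi_0$ have gradient at most $CK^{1/3}$, and $q$-th derivative at most $C_q$ for $q\ge2$. Moreover, $\|D^q(\Phi-\Phi_0)\|\le C_q$ for $q\ge0$.

(c) If $\pi_K(x)=0$, then $\|\nabla\Phi(x)\|\ge\kappa/3$.

*Proof.* (a) We have $\Phi(0)\le0$ and $\Phi\ge-S_H$.

(b) By Lemma C.1(a), a weight of a node at height $j$ has $q$-th derivative at most $C_qr_j^{-q}$. All weights lie in $[0,1]$. Leibniz's rule therefore bounds the $q$-th derivative of a path product by
$$C_q\Big(\sum_{j>l}r_j^{-1}\Big)^q\le C_qr_l^{-q}.$$

Let $I(i)$ be the interval of node $i$. Unrolling the recursion gives
$$P_{(0,K]}=\sum_{i\le K}\pi_i(1+A_i)+\sum_{i<K}\pi_{I(i)}(1-\lambda_i)S_{l(i)-1}+\sum_{i<K}\pi_{I(i)}B_i.\tag{C.2}$$
Near any point, each sum has at most one nonzero term per height. So the first sum and $\Phi-\Phi_0$ have $q$-th derivatives at most $C_q$ for $q\ge0$.

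In the second sum, height $l$ contributes at most $C_q\varrho2^lr_l^{-q}$. These bounds add up to at most $CK^{1/3}$ for $q=1$, and at most $C_q$ for $q\ge2$.

The third sum and $\sum_lV_0(x_l)$ have gradient at most $CH\le CK^{1/3}$. Now let $q\ge2$. The Leibniz terms that differentiate $\pi_{I(i)}$ are at most $C_q/r_{l(i)}$, which is summable over the heights. The remaining forms $\pi_{I(i)}D^qB_i$ and $D^qV_0(x_l)$ each act on a single block. A block-diagonal $q$-linear form with $q\ge2$ has norm at most the largest norm of its blocks. This proves (b).

(c) Walk down from the root. At node $i$, turn left if $V_i\le r_{l(i)}$, turn right if $V_i\ge6r_{l(i)}$, and stop otherwise. At a node that is passed, the two weights equal $(1,0)$ or $(0,1)$, and their gradients vanish. So $\nabla P_I=\nabla P_{\rm child}+\nabla B_i$ at $x$.

Suppose the walk stops at node $i$, with interval $I$ and height $l$. Then $\|x_l\|\ge8$, so no leaf term depends locally on $x_l$, and hence neither does $P_{I^\pm}$. The terms $B$ of the ancestors involve other blocks. Therefore $-\nabla_{x_l}\Phi=(1+\mu)\nabla V_i$, where
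$$\mu=r_l^{-1}\big[\chi'(V_i/r_l-1)(S_{l-1}-P_{I^-})+\chi'(V_i/r_l-5)P_{I^+}\big]\ge0.$$
Lemma C.1(b) gives $\|\nabla\Phi\|\ge1/2$.

Otherwise the walk reaches a leaf $(i-1,i]$ with $\pi_i(x)=1$, so $i<K$. The walk turned left at node $i$, and $-\nabla_{x_{l(i)}}\Phi=\nabla(V_i+A_i)$. Lemma C.1(b) applies again. □

### C.3 The Three Families of Problems

Let $C_*$ be a large constant depending only on $s$. We take $\varepsilon$ small enough that $\sigma,\delta,p\le1$ in the following table.

| Case | $\sigma$ | $\varrho$ | $\delta$ | $p$ | $\tau$ |
|---|---|---|---|---|---|
| (I) | $(C_*\varepsilon)^{1/s}$ | $16$ | not used | $(C_*\varepsilon)^2$ | $1/2$ |
| (II) | $(C_*\varepsilon)^{1/s}$ | $16/\sigma$ | $C_*\varepsilon\sigma^{1-\nu}$ | $(C_*\delta)^2$ | $1/2$ |
| (III) | $1$ | $16$ | $(C_*\varepsilon)^{1/\nu}$ | $(C_*\delta)^2$ | $\delta/2$ |

Set
$$F(x)=\frac{6\varepsilon\sigma}\kappa\Phi(x/\sigma),\qquad F_0(x)=\frac{6\varepsilon\sigma}\kappa\Phi_0(x/\sigma).$$
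Take the largest $H$ with $6\varepsilon\sigma S_H/\kappa\le\Delta$. Then $K\asymp\Delta/(\varepsilon\sigma\varrho)$, which is at most $C\Delta\varepsilon^{-2}$. In the three cases, $K/p$ has order
$$\Delta\varepsilon^{-3-1/s},\qquad\Delta\varepsilon^{-3-2(1-\nu)/s},\qquad\Delta\varepsilon^{-1-2/\nu}.\tag{C.3}$$

We use the following elementary fact. A map bounded by $a$, with Lipschitz constant $a/\ell$, is $\vartheta$-Hölder with constant $2a\ell^{-\vartheta}$ for every $\vartheta\in[0,1]$.

By Lemma C.2, the Hölder constant in Assumption 2.2 is at most $C\varepsilon\sigma^{-s}\le1$, and the initial gap is at most $\Delta$. For small $\varepsilon$, both $F$ and $F_0$ have gradient at most $C\varepsilon K^{1/3}\le1/2$ and Hessian at most $C\varepsilon/\sigma\le1$. Their gradients are thus $\nu$-Hölder with constant $1$.

Each call draws $\omega\sim\mathrm{Bernoulli}(p)$. At level $T$ it returns the value and Jacobian of a sample function $f_\omega^{(T)}$. All other levels are noiseless, and those not defined below are the identity on $\mathbb R$. All components are $C^\infty$, so Assumption 2.1(iii) and the chain rule hold.

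**Case (I).** Let $f_\omega^{(T)}=F_0+(\omega/p)(F-F_0)$, whose mean is $F$. The value and gradient of $F-F_0$ are at most $C\varepsilon$. So both variances are at most $C\varepsilon^2/p\le1$, and the assumptions hold.

**Cases (II) and (III).** Let
$$f_\omega^{(T)}(x)=\Big(x,\ \frac\omega p\,\delta\sum_{i<K}\widetilde\pi_i(x/\sigma)\,u_i\Big),$$
$$f^{(T-1)}(x,y)=F_0(x)-6\varepsilon\sum_{i<K}\pi_i(x/\sigma)\,\zeta(x_{l(i)}/\sigma)\,\Gamma_i(x_{l(i)},y),$$
where
$$\Gamma_i(w,y)=\begin{cases}\delta^{-1}\zeta(y/\sigma)\langle y,w\rangle&\text{in case (II)},\\[2pt]\langle u_i,w\rangle\Big[1-\chi\big(4\|y/\delta-u_i\|^2\big)\,\zeta\big(\langle u_i,w\rangle/\delta\big)\Big]&\text{in case (III)}.\end{cases}$$

In both cases $\Gamma_i(w,\delta u_i)=\langle u_i,w\rangle$. In case (II) this uses $\delta=\sigma^{1+s-\nu}\le\sigma$. Wherever $\pi_i(x/\sigma)\neq0$ with $i<K$, the second entry of $f^{(T)}(x)=\mathbb Ef^{(T)}_\omega(x)$ equals $\delta u_i$. Hence $f^{(T-1)}\circ f^{(T)}=F$ exactly.

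Since $\varrho\sigma=16$, the second entry of $f_\omega^{(T)}$ has value and Jacobian at most $C\delta\omega/p$. Their second moments are at most $C\delta^2/p\le1$. So level $T$ satisfies Assumption 2.1.

For level $T-1$, we use the disjoint supports of the $\pi_i$.

- In case (II), $f^{(T-1)}-F_0$ equals $\varepsilon\sigma^2/\delta$ times a function of $(x/\sigma,y/\sigma)$ whose first two derivatives are at most $C$. Its gradient is thus at most $C\sigma^\nu/C_*$, and its Hessian at most $C\sigma^{\nu-1}/C_*$.
- In case (III), $\Gamma_i-\langle u_i,w\rangle$ equals $\delta$ times a function of $(w/\delta,y/\delta)$ whose value and first two derivatives are at most $C$. So $f^{(T-1)}-F$ has gradient at most $C\varepsilon=C\delta^\nu/C_*$, and Hessian at most $C\delta^{\nu-1}/C_*$.

For large $C_*$, the gradient of each difference is bounded by $1$ and is $\nu$-Hölder with constant $1$. Assumptions 2.1–2.3 therefore hold with $M=2$.

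### C.4 Proof of Theorem 4.1

By (C.3), it suffices to treat $n=\lfloor(K-1)/(4p)\rfloor$. Put
$$m=\big\lceil2\tau^{-2}\log\big(24(n+1)K\big)\big\rceil,$$
and draw $u_1,\dots,u_{K-1}$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. All dimensions are at most $m(H+1)$. In cases (I) and (II), this is $\mathcal O(\log^2(\Delta/\varepsilon))$.

Regard the output as one further query at level $T$. Say that a query *exposes* $u_i$ if $|\langle u_i,w\rangle|\ge\tau\|w\|$ for a nonzero vector $w$ among the following:

- the block $x_{l(i)}$ of its point at level $T$;
- in cases (II) and (III), the blocks $x_{l(i)}$ and $y$ of its point at level $T-1$.

By Hoeffding's inequality, a query that is independent of $u_i$ exposes it with probability at most $6e^{-m\tau^2/2}$.

Consider a call preceded by exactly $j$ calls with $\omega=1$, and suppose that it exposes no $u_i$ with $i>j$. By (C.1), near the query points we have, for all $i>j$,
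$$B_i=0,\qquad\lambda_i=\widetilde\lambda_i=1,\qquad\rho_i=\widetilde\rho_i=0.$$
By (C.2), the function $\Phi_0$ and all path weights are then locally determined by $u_1,\dots,u_j$. Also $\pi_i=\widetilde\pi_i=0$ locally for $i\ge j+2$, because the path to that leaf turns right at node $i-1$.

At level $T$, the vector $u_{j+1}$ enters only through a term multiplied by $\omega$. At level $T-1$ it does not enter at all. In case (II), the function $\Gamma_{j+1}$ does not involve it. In case (III), non-exposure gives $\|y/\delta-u_{j+1}\|>1/2$, and it gives $|\langle u_{j+1},w\rangle|<2\delta$ if the queried block $w$ has $\|w\|\le4$. So $\zeta(w)\Gamma_{j+1}(w,y)$ vanishes locally.

Define a simulated oracle that answers every call by these reduced formulas. That is, it sets $B_i=0$ for $i>j$, and in case (III) it also sets $\Gamma_{j+1}=0$. Its answer depends only on the query, the coins, and the vectors $u_i$ with $i\le j+\omega$.

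Run the algorithm against the simulated oracle, and condition on its random seed and on all the coins. A query preceded by $j$ successes is then independent of each $u_i$ with $i>j$. So the probability that some query exposes such a vector is at most
$$6(n+1)Ke^{-m\tau^2/2}\le1/4.$$
If no query does, the real and simulated runs coincide, by induction on the calls.

By Markov's inequality, the probability of at least $K-1$ successes is at most $np/(K-1)\le1/4$. Thus, with probability at least $1/2$, the real output does not expose $u_{K-1}$. In that event $\pi_K(\widehat x/\sigma)=0$, and Lemma C.2(c) gives $\|\nabla F(\widehat x)\|\ge2\varepsilon$.

Hence $\mathbb E\|\nabla F(\widehat x)\|^2\ge2\varepsilon^2$ on average over the hidden vectors, and therefore for at least one choice of them. □
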